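# THE PROJECTION FLOW VIA CONSERVATION OF MASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projection flow theorem of Hou et al. (2026) describes how the maximizer of a β-Bregman-regularized reward moves as the weight on the reward grows. Existing proofs either differentiate a Lagrange multiplier, whose differentiability needs a separate argument, or start from a solution of a differential equation. We give a direct proof. Since two probability vectors have the same total mass, the difference quotient of the multiplier lies between the smallest and the largest reward. One scalar linearization then shows that the velocity exists and computes it. The proof treats every $\beta\in\mathbb R$ and every face of the simplex at once, with no closed form for the path, no implicit function theorem and no theory of differential equations.

## 1 INTRODUCTION

Reinforcement Learning with Verifiable Rewards (RLVR) can raise the accuracy of a model while narrowing the range of its correct responses. To limit this loss, Hou et al. (2026) follow the policies that stay closest to the base policy, in a β-Bregman divergence, at each reward level. Their main theorem gives the velocity of this path, called the *projection flow*, and their algorithm βBPO is built on it.

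However, the path is defined by an optimization problem, so it is not evident that it has a velocity. The usual calculation differentiates the optimality conditions. It becomes a proof once the multiplier is known to be differentiable, for example by the implicit function theorem. The alternative is to solve the flow equation first and then identify its solution with the path. This suggests a question: *Can the calculation that finds the velocity also prove that it exists?*

We show that it can. We **firstly** compare the optimality conditions at two times, and bound the single unknown scalar by conservation of mass. We **further** linearize, and conservation of mass determines the limit of that scalar. This gives the flow. **Finally**, the logit form follows by taking a logarithm, and the natural-gradient form by completing a square. The complete proofs are in Appendix C and use no result from the cited works.

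## 2 PRELIMINARIES

**Single-Context Tabular Model** There are $K$ actions with arbitrary rewards $r\in\mathbb R^K$. A policy is a point $\pi$ of the probability simplex $\Delta_K$, and its expected reward is $J(\pi)=r^\top\pi$. All coordinates of the base policy $\pi^0$ are positive.

**The Divergence** Fix $\beta\in\mathbb R$ and let
$$\chi(x)=\int_1^x s^{\beta-2}\,ds,\qquad x>0 .$$
This function is strictly increasing, and its inverse has derivative $x^{2-\beta}$ at the point $\chi(x)$.

**Definition 2.1** (β-Bregman divergence (Bregman, 1967))**.** *For $\pi\in\Delta_K$, let*
$$\mathrm D_\beta(\pi\|\pi^0)=\sum_{i=1}^K\int_{\pi_i^0}^{\pi_i}\big(\chi(x)-\chi(\pi_i^0)\big)\,dx\ \in[0,\infty],\tag{1}$$
*where the integral is improper if $\pi_i=0$.*

For $\beta\notin\{0,1\}$, evaluating the integrals gives the Bregman divergence of $\Phi_\beta(\pi)=\sum_i\pi_i^\beta/[\beta(\beta-1)]$. It gives the KL-divergence for $\beta=1$ and the Itakura–Saito divergence for $\beta=0$. Thus (1) is the whole family used by Hou et al. (2026).

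**Regularized Projection Path** For $\tau\ge0$, let
$$\pi(\tau)=\operatorname*{argmax}_{\pi\in\Delta_K}\ \big\{\tau J(\pi)-\mathrm D_\beta(\pi\|\pi^0)\big\}.\tag{2}$$
The objective is a continuous map from a compact set to $[-\infty,\infty)$ and is finite at $\pi^0$, so it attains a finite maximum. Since $\chi$ is strictly increasing, the objective is strictly concave where it is finite, so the maximizer is unique. An action $i$ is *active* at time $\tau$ if $\pi_i(\tau)>0$.

**Logits** If $\mathcal S$ is the set of active actions, logits $z$ represent $\pi$ when $\pi_i=e^{z_i}/\sum_{j\in\mathcal S}e^{z_j}$ for $i\in\mathcal S$. The active logits are determined only up to a common shift, so a formula for $\dot z$ refers to a choice of representative, as it does in Hou et al. (2026). We take $z_i=\log\pi_i$ on $\mathcal S$ and hold the unused logits constant.

## 3 THE PROJECTION FLOW FROM CONSERVATION OF MASS

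In this section, we state the results and explain the mechanism of the proof. The two statements are Theorem 3.3 and Proposition 3.4 in the submitted version of Hou et al. (2026), to which our comparisons refer. In the arXiv version they are Theorem 4.2 and Proposition 4.3.

**Theorem 3.1** (Projection flow)**.** *Let $\beta\in\mathbb R$, and let $I\subseteq[0,\infty)$ be a nondegenerate interval on which the path (2) has constant support $\mathcal S$. Then the path is differentiable on $I$, one-sidedly at any endpoint belonging to $I$. For $i\in\mathcal S$,*
$$\dot\pi_i=\pi_i^{2-\beta}\big(r_i-b_\beta(\pi)\big),\qquad \dot z_i=\pi_i^{1-\beta}\big(r_i-b_\beta(\pi)\big),\qquad b_\beta(\pi)=\frac{\sum_{j\in\mathcal S}\pi_j^{2-\beta}r_j}{\sum_{j\in\mathcal S}\pi_j^{2-\beta}},\tag{3}$$
*while $\dot\pi_i=\dot z_i=0$ for $i\notin\mathcal S$. Equivalently, $\dot\pi$ is the natural gradient*
$$\dot\pi=\operatorname*{argmax}_{v\in T_{\mathcal S}}\Big\{r^\top v-\tfrac12v^\top H_\beta(\pi)v\Big\}.\tag{4}$$
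*Here $T_{\mathcal S}=\{v\in\mathbb R^K:\sum_iv_i=0,\ v_i=0\text{ for }i\notin\mathcal S\}$, and $H_\beta(\pi)=\operatorname{diag}(\pi_i^{\beta-2})_{i\in\mathcal S}$ is the Hessian of the divergence, acting on the active coordinates.*

Between times $\tau$ and $\tau+h$, each active value $\chi(\pi_i)$ changes by exactly $h(r_i-c_h)$, for one unknown baseline $c_h$. The probabilities cannot all rise or all fall, so $c_h$ stays bounded. This is enough to linearize, even before the path is known to be continuous. The changes in probability sum to zero, which then forces $c_h\to b_\beta(\pi)$.

For completeness, we include the companion statement that the path consists of information projections.

**Proposition 3.2** (Minimum divergence at each attained reward)**.** *Let $\beta\in\mathbb R$ and $\tau\ge0$. Then $\pi(\tau)$ is the unique minimizer of $\mathrm D_\beta(\cdot\|\pi^0)$ on $\{\pi\in\Delta_K:J(\pi)\ge J(\pi(\tau))\}$, and hence also on $\{\pi\in\Delta_K:J(\pi)=J(\pi(\tau))\}$.*

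Related works are reviewed in Appendix A, and their proofs are compared with ours in Appendix B.

## 4 CONCLUSIONS

We proved the projection flow theorem from a first-order condition, a scalar linearization and two uses of $\sum_i\pi_i=1$. The proof uses only that $\chi$ has a positive derivative. It therefore applies to any such $\chi$, with $1/\chi'(\pi_i)$ in place of $\pi_i^{2-\beta}$, even when $\chi'$ is discontinuous. Its limitation is that the sign argument relies on a separable divergence and a single normalization constraint, so it does not replace the existing theory on general polytopes.

## REFERENCES

Felipe Alvarez, Jérôme Bolte, and Olivier Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, 43(2):477–501, 2004.

L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, 7(3):200–217, 1967.

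Hugh Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.

Yunlong Hou, Xintian Pan, Fengzhuo Zhang, Jiachun Pan, Zhichao Hou, Dirk Bergemann, and Zhuoran Yang. Diversity-preserving RLVR via information projection. arXiv:2612.38168, 2026.

Alfredo N. Iusem, B. F. Svaiter, and João X. da Cruz Neto. Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. *SIAM Journal on Control and Optimization*, 37(2):566–588, 1999.

Panayotis Mertikopoulos and William H. Sandholm. Learning in games via reinforcement and regularization. *Mathematics of Operations Research*, 41(4):1297–1324, 2016. Numbering as in arXiv:1407.6267.

Luigi Montrucchio and Giovanni Pistone. A class of non-parametric deformed exponential statistical models. arXiv:1709.01430, 2017.

Johannes Müller and Semih Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

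Jan Naudts. Generalized thermostatistics based on deformed exponential and logarithmic functions. arXiv:cond-mat/0311438, 2003.

Ben Peters, Vlad Niculae, and André F. T. Martins. Sparse sequence-to-sequence models. In *Proceedings of ACL*, 2019. arXiv:1905.05702.

## A RELATED WORKS

### A.1 Derivatives of Regularized Maximizers

The policy equation in (3) has several earlier forms. Mertikopoulos & Sandholm (2016, Proposition 3.2) derive such dynamics on intervals of constant support for continuous, strongly convex penalties, which covers $0<\beta\le2$. Peters et al. (2019, Proposition 1) compute the Jacobian of entmax, which corresponds to $\beta\ge1$. For deformed exponential families, $b_\beta$ is an *escort mean*, and it is known to give the derivative of the normalizer (Naudts, 2003; Montrucchio & Pistone, 2017). Our contribution concerns the proof only.

### A.2 Central Paths Are Hessian Gradient Flows

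The identification of regularization paths of linear objectives with Hessian gradient flows appears in Iusem et al. (1999) and Alvarez et al. (2004). Müller & Cayci (2024, Proposition 2.9) give a concise proof on the relative interior of a polytope. These results allow more general feasible sets and potentials than ours.

## B DISCUSSION AND COMPARISON WITH EXISTING WORKS

Firstly, Hou et al. (2026) derive a closed form for the path in their Lemma F.2, constructing the normalizer separately for $\beta>1$, $\beta<1$ and $\beta=1$. They then differentiate the optimality conditions, leaving the differentiability of the normalizer implicit. They obtain the logit equation through the softmax Jacobian, and (4) through a second multiplier. Our proof needs **none of these steps**. Its central calculation is about as long as their formal differentiation, and it also proves differentiability.

Secondly, the standard way to justify that differentiation is the implicit function theorem. Montrucchio & Pistone (2017, Proposition 4), working in a nonparametric setting, use it to differentiate the normalizer, and then deduce that the normalizer is monotone and Lipschitz. We **reverse this order**: the Lipschitz bound comes from a comparison of signs, and the derivative follows from it. The bound itself is thus known. The pattern of bounding an increment before linearizing is also familiar from textbook proofs of the implicit function theorem. Our observation is that here the bound takes one sentence, and no local solution has to be constructed.

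Thirdly, the shortest other argument we know is that of Müller & Cayci (2024), who integrate the flow and recover the optimality conditions. To obtain Theorem 3.1 in this way, one restricts to the active face and invokes an existence theorem for differential equations. One then uses sufficiency of the optimality conditions and uniqueness of the maximizer to identify the solution with the path. We work with the path itself and use only the **necessary** first-order condition, so there is no second curve to construct or identify.

Lastly, our proof of Proposition 3.2 is essentially that of Hou et al. (2026), an instance of the Lagrangian argument of Everett (1963). We claim no novelty for it.

## C PROOFS OF MAIN RESULTS

### C.1 Proof of Theorem 3.1

*Proof of Theorem 3.1.* Fix $\tau\in I$, and write $p=\pi(\tau)$, $b=b_\beta(p)$ and $w_i=p_i^{2-\beta}>0$ for $i\in\mathcal S$. All sums below run over $\mathcal S$. Outside $\mathcal S$, both $\pi_i$ and $z_i$ are constant on $I$.

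**The policy velocity.** A small amount of mass can be moved in either direction between two active actions. Hence, for each $t\in I$, the partial derivatives $tr_i-\chi(\pi_i(t))+\chi(\pi_i^0)$ of the objective at its maximizer agree for all $i\in\mathcal S$. Subtracting these conditions at $t=\tau$ and $t=\tau+h\in I$, with $h\ne0$, gives a scalar $c_h$ such that
$$\chi\big(\pi_i(\tau+h)\big)=\chi(p_i)+h\,(r_i-c_h),\qquad i\in\mathcal S.\tag{5}$$

We have $\min_ir_i\le c_h\le\max_ir_i$. Otherwise, since $\chi$ is strictly increasing, (5) would make all active probabilities rise or all of them fall, although they sum to one at both times.

The last term of (5) is therefore $O(h)$. Applying $\chi^{-1}$, whose derivative at $\chi(p_i)$ is $w_i$, gives
$$\frac{\pi_i(\tau+h)-p_i}{h}=w_i(r_i-c_h)+o(1)\qquad\text{as }h\to0.\tag{6}$$
The left-hand sides sum to zero, so $(b-c_h)\sum_iw_i\to0$, that is, $c_h\to b$. By (6), $\dot\pi_i(\tau)$ exists and equals $w_i(r_i-b)$.

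**The logit velocity.** For $i\in\mathcal S$ we have $z_i=\log\pi_i$, so $\dot z_i(\tau)=\dot\pi_i(\tau)/p_i=p_i^{1-\beta}(r_i-b)$.

**The natural gradient.** For $v\in T_{\mathcal S}$ we have $r^\top v=\sum_i(r_i-b)v_i$, and so
$$r^\top v-\frac12v^\top H_\beta(p)v=\frac12\sum_iw_i(r_i-b)^2-\sum_i\frac{\big(v_i-w_i(r_i-b)\big)^2}{2w_i}.$$
The vector with active coordinates $w_i(r_i-b)$ and zeros elsewhere lies in $T_{\mathcal S}$, by the definition of $b$. It is therefore the unique maximizer, and (4) is equivalent to the formula for $\dot\pi$. □

### C.2 Proof of Proposition 3.2

*Proof of Proposition 3.2.* Let $\pi\ne\pi(\tau)$ be a policy with $J(\pi)\ge J(\pi(\tau))$. Since the maximum in (2) is finite and is attained only at $\pi(\tau)$,
$$\mathrm D_\beta(\pi\|\pi^0)>\mathrm D_\beta(\pi(\tau)\|\pi^0)+\tau\big(J(\pi)-J(\pi(\tau))\big)\ge\mathrm D_\beta(\pi(\tau)\|\pi^0).$$
As $\pi(\tau)$ belongs to both sets in the statement, it is the unique minimizer on each. □
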